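\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Consistent Random Matrix Ensembles with Unitary Symmetry that Depend on Few Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study unitarily invariant Random Matrix Ensembles that are consistent, meaning that the matrix of each size is distributed as a corner of the next, and we ask when their densities can depend on few traces. If for a single $N\ge3$ the densities at sizes $N$ and $N+1$ are functions of $\tr X,\dots,\tr X^{N-1}$, we prove that the ensemble is one of the Gaussian mixtures of Muttalib and Klauder, with a random center allowed. If the densities are functions of $\tr V(X)$, where $V$ is a size-independent, continuous, confining potential with a continuous nonzero derivative outside a discrete set, we prove that $V$ is $x^2$ or $\ln(1+x^2)$ up to affine changes. In the second case the ensembles are exactly the mixtures of Cauchy ensembles over their exponent. The spread function of this second solvable family governs the extreme eigenvalues and leaves the limiting local statistics in the bulk unchanged.
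\end{abstract}

\maketitle

Random Matrix Ensembles (RME) describe spectral fluctuations in nuclei, disordered conductors, chaotic systems and many other settings \cite{Mehta}. Their predictions refer to the limit of large matrix size $N$, and it is natural to ask that one model describe all sizes. Let $P_N(X)$ be a probability density on $N\times N$ Hermitian matrices that is invariant under unitary conjugation. We call the sequence $P_1,P_2,\dots$ \textit{consistent} if, for every $N$, deleting the last row and column of a matrix drawn from $P_{N+1}$ leaves a matrix drawn from $P_N$.

Muttalib and Klauder \cite{MK} determined the consistent ensembles for which $P_N$ is a function of $\tr X^2$. Their characteristic functions $C_N(T)=\langle e^{i\tr TX}\rangle$ are averages of $e^{-b\tr T^2}$ over an arbitrary distribution of $b$, the `spread function'. This is a matrix form of Schoenberg's theorem \cite{Sch}, and it makes the ensembles exactly solvable; see also \cite{BBP,Guhr}. In these works the dependence on $\tr X^2$ is an assumption. One might expect that admitting $\tr X^3,\tr X^4,\dots$, or replacing $x^2$ by another potential, would give a large hierarchy of further families, each with its own spread function.

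The general consistent ensemble is known on the Fourier side. By the theorem of Pickrell and of Olshanski and Vershik \cite{Pick,OV}, with the ergodic decomposition in \cite{BO}, there is a probability measure $\mathcal M$ such that
\begin{equation}\label{OV}
\begin{split}
C_N(T)&=\int\prod_{j=1}^N F(t_j)\,d\mathcal M(a,b,\{\lambda_k\}),\\
F(t)&=e^{iat-bt^2}\prod_k\frac{e^{-i\lambda_kt}}{1-i\lambda_kt}.
\end{split}
\end{equation}
Here $t_j$ are the eigenvalues of $T$, the parameters are real, $b\ge0$ and $\sum_k\lambda_k^2<\infty$. This formula does not reveal which ensembles have simple densities. For instance, the Cauchy (Hua--Pickrell) ensembles
\begin{equation}\label{HP}
P^{(s)}_N(X)=\frac{\det(1+X^2)^{-N-s}}{Z_N(s)},\qquad s>-\tfrac12,
\end{equation}
are consistent \cite{Hua,Ner}, yet their $\lambda_k$ form an infinite determinantal point process \cite{BO}. The same holds for the inverse Wishart ensembles \cite{Ass}. Consistent laws with a given sufficient statistic have been classified for exchangeable sequences \cite{DF} and for random partitions \cite{GP}. For Hermitian matrices we know of no such result beyond the Gaussian case.

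In the present work we show that the expected hierarchy collapses, with one exception. Throughout, `function' means an arbitrary measurable function, which may change with $N$, and densities are identified when they agree almost everywhere (a.e.). No moments are assumed.

Our first result concerns power traces. \textit{Suppose that an ensemble is consistent and that, for one $N\ge3$, both $P_N$ and $P_{N+1}$ are functions of $\tr X,\dots,\tr X^{N-1}$. Then at every size $n$}
\begin{equation}\label{G}
C_n(T)=\int e^{ia\tr T-b\tr T^2}f(da,db),
\end{equation}
\textit{where $f$ is a probability measure on $\mathbb R\times(0,\infty)$.} Every invariant $P_N$ is a function of the first $N$ power traces, so the hypothesis is weak. It nevertheless forces the densities to depend on $\tr X$ and $\tr X^2$ alone.

Our second result concerns a single trace. Call a potential $V$ \textit{admissible} if it is continuous on $\mathbb R$, tends to $+\infty$ as $|x|\to\infty$, and has a continuous nonzero derivative outside a set with no finite accumulation point. This includes all real analytic confining potentials, and $|x|^p$ for every $p>0$. \textit{Suppose that an ensemble is consistent and that $P_1$, $P_2$ and $P_3$ are functions of $\tr V(X)$ for one admissible $V$. Then, up to affine changes of $x$ and of $V$,}
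\begin{equation}\label{V}
V(x)=x^2\qquad\text{or}\qquad V(x)=\ln(1+x^2).
\end{equation}

The first case is that of \cite{MK}. Our third result is the corresponding representation for the second. \textit{An ensemble is consistent and has all its densities functions of $\det(1+X^2)$ if and only if}
\begin{equation}\label{C}
P_N(X)=\int P_N^{(s)}(X)\,f(ds)
\end{equation}
\textit{for an $N$-independent probability measure $f$ on $(-\frac12,\infty)$, which is then unique.} The $n$-point correlation functions follow at once:
\begin{equation}\label{R}
R_n(x_1,\dots,x_n)=\int\det[K_N^{(s)}(x_i,x_j)]_{i,j=1}^n\,f(ds).
\end{equation}
Here $K_N^{(s)}$ is the kernel of the first $N$ orthonormal functions for the weight $(1+x^2)^{-N-s}$, which is given in closed form in \cite{BO}.

We start from an identity between consecutive sizes. Write $p_N(y)$ for the value of $P_N$ at a matrix with eigenvalues $y_1,\dots,y_N$, and put $\Delta(y)=\prod_{i<j}(y_j-y_i)$ and $\chi_y(x)=\prod_j(x-y_j)$. Then, in the sense of distributions,
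\begin{equation}\label{key}
\frac{\partial^N(\Delta\,p_N)}{\partial y_1\cdots\partial y_N}
=\pi^N\Delta(y)\int\chi_y(x)\,p_{N+1}(y,x)\,dx
\end{equation}
on any open set of distinct $y_j$ on which
\begin{equation}\label{loc}
\int(1+x^{2N})\,p_{N+1}(y,x)\,dx\in L^1_{\rm loc}.
\end{equation}

\textit{Proof of Eq.~(\ref{key})}: Given the eigenvalues $x_0<\dots<x_N$ of an invariant matrix, the ordered eigenvalues of its corner have density $N!\,\Delta(y)/\Delta(x)$ on the interlacing region $x_0<y_1<x_1<\dots<y_N<x_N$ \cite{Bar}. With Weyl's integration formula this gives
\begin{equation}
\Delta(y)p_N(y)=\pi^N\int_{\rm interlacing}\Delta(x)p_{N+1}(x)\,dx.
\end{equation}
For ordered $x$ and $y$, the indicator of interlacing equals the determinant whose $i$th row is $(1_{x_i<y_1},\dots,1_{x_i<y_N},1)$. Integrate against $(-1)^N\prod_j\theta_j'(y_j)$, where the test functions $\theta_j$ are supported in small disjoint intervals. The row becomes $(\theta_1(x_i),\dots,\theta_N(x_i),1)$. By Eq.~(\ref{loc}) we may expand the determinant under the integral. Since $\Delta\,p_{N+1}$ is antisymmetric, the terms combine into $\pi^N\int\prod_j\theta_j(y_j)\,\Delta(y)\chi_y(x)p_{N+1}(y,x)\,dy\,dx$. This is Eq.~(\ref{key}).

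We now turn to power traces. Equation~(\ref{key}) will force $P_N$ to be a polynomial in the traces beyond the second, and Eq.~(\ref{OV}) will then remove those traces altogether.

\textit{Proof of Eq.~(\ref{G})}: On the region $y_1<\dots<y_N$ use the coordinates $q_r=\sum_jy_j^r/r$, $1\le r\le N$, and write $\partial_r=\partial/\partial q_r$. We work on a small box in these coordinates. By hypothesis, neither $p_N(y)$ nor $p_{N+1}(y,x)$ depends on $q_N$. Newton's identities give $\chi_y(x)=\chi^0(x)-q_N$, where the monic polynomial $\chi^0$ depends only on $q_1,\dots,q_{N-1}$.

The normalization of $P_{N+1}$ makes $\int\chi_y(x)^2p_{N+1}(y,x)dx$ locally integrable. The average of $\chi_y(x)^2$ over an interval of $q_N$ is at least a constant times $1+x^{2N}$, so Eq.~(\ref{loc}) holds. Equation~(\ref{key}) therefore shows that $\mathcal Dp_N$ is an \textit{affine} function of $q_N$, where
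\begin{equation}
\mathcal D=\Delta^{-1}\frac{\partial^N}{\partial y_1\cdots\partial y_N}\,\Delta .
\end{equation}

The operator $\mathcal D$ has order $N$. It maps symmetric polynomials to symmetric polynomials and lowers their degree by $N$. In the coordinates $q$ it therefore has polynomial coefficients, and it is homogeneous of weight $-N$ when $q_r$ is given weight $r$. Drop the terms containing $\partial_N$, which annihilate $p_N$, and write the rest as $\sum_mq_N^m\mathcal D_m$ with $\mathcal D_m$ free of $q_N$. Then
\begin{equation}\label{Dm}
\mathcal D_mp_N=0\qquad(m\ge2).
\end{equation}

Fix $r$ with $3\le r\le N-1$. Each monomial $q^\beta\partial^\alpha$ in $\mathcal D_{r-1}$ has $|\alpha|\le N$ and, by homogeneity, $\sum_ll(\alpha_l-\beta_l)=rN$. The last relation can be rearranged as
\begin{equation}\label{wt}
\begin{split}
\sum_{l>r}(l-r)(\alpha_l-\beta_l)={}&r(N-|\alpha|)+\sum_{l<r}(r-l)\alpha_l\\
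&+\sum_l\min(l,r)\,\beta_l .
\end{split}
\end{equation}
Every term on the right is nonnegative. If they all vanish, then $\beta=0$, $|\alpha|=N$ and $\alpha_l=0$ for $l<r$, and the left side gives $\alpha_l=0$ for $l>r$. The monomial is then $\partial_r^N$. Since $\partial/\partial y_j=\sum_ly_j^{l-1}\partial_l$, the coefficient of $\partial_r^N$ in $\mathcal D$ is $(y_1\cdots y_N)^{r-1}=\pm(\chi^0(0)-q_N)^{r-1}$. Its coefficient in $\mathcal D_{r-1}$ is thus $\pm1$.

Now give $q_l$ the \textit{grade} $\max(l-r,0)$. The left side of Eq.~(\ref{wt}) is the amount by which $q^\beta\partial^\alpha$ lowers the grade. Hence
\begin{equation}\label{tri}
\mathcal D_{r-1}=\pm\partial_r^N+\text{terms that strictly lower the grade}.
\end{equation}

Suppose that $p_N$ is a polynomial in $q_{r+1},\dots,q_{N-1}$ whose coefficients are distributions in $q_1,\dots,q_r$. For $r=N-1$ this is no assumption. Split $p_N$ into finitely many parts $Q_j$ of grade $j$. By Eqs.~(\ref{Dm}) and (\ref{tri}), $\partial_r^NQ_j$ is obtained from the parts of higher grade by differential operators with polynomial coefficients. Descending from the highest grade, we find that every $Q_j$ is a polynomial in $q_r$ as well.

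Induction from $r=N-1$ down to $r=3$ shows that on the box $p_N$ is a polynomial in $q_3,\dots,q_{N-1}$, of degree bounded in terms of $N$ alone. (For $N=3$ there is nothing to prove.) The coefficients are locally integrable functions of $(q_1,q_2)$, because $p_N$ is locally integrable. The set of ordered $y$ with given $q_1,q_2$ is the intersection of a sphere with a convex cone, and is connected. Covering by countably many boxes, we see that for a.e.\ $(q_1,q_2)$ a single polynomial represents $p_N$ on this set.

Thus on almost every sphere of fixed $\tr X$ and $\tr X^2$, the density $P_N$ is a polynomial in the traceless part of $X$, of degree at most some $D=D(N)$. By the Funk--Hecke formula, the Fourier transform of a spherical harmonic on one sphere restricts on any other centered sphere to a multiple of the same harmonic. Integrating over the spheres, we conclude that $C_N(T)$ is a polynomial of degree at most $D$ on the sphere $\tr T=0$, $\tr T^2=2$.

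On this sphere take $T={\rm diag}(t_1,t_2,t_3,0,\dots,0)$. By symmetry, $C_N(T)$ is a polynomial in $z=t_1t_2t_3$, which ranges over $|z|\le2/\sqrt{27}$. On the other hand $\prod_j(1-i\lambda t_j)=1+\lambda^2+i\lambda^3z$, so Eq.~(\ref{OV}) gives
\begin{equation}\label{circle}
C_N(T)=\int\frac{e^{-2b}}{\prod_k(1+\lambda_k^2)}\,
\prod_k\frac{1}{1+i\tilde\lambda_kz}\,d\mathcal M,
\end{equation}
with $\tilde\lambda_k=\lambda_k^3/(1+\lambda_k^2)$. The right side is defined for all real $z$ and is the Fourier transform of a finite positive measure. This measure is a mixture, with strictly positive weights, of the laws of $-\sum_k\tilde\lambda_kE_k$, where the $E_k$ are independent standard exponential variables.

Since the transform is a polynomial near $z=0$, one of its even derivatives of positive order vanishes there. The corresponding even moment is zero, and the measure is concentrated at the origin. Hence all $\lambda_k$ vanish $\mathcal M$-almost surely. Finally, $b=0$ would give multiples of the identity matrix, which have probability zero. Equation~(\ref{OV}) thus reduces to Eq.~(\ref{G}).

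For a single trace we use Eq.~(\ref{key}) twice. With $N=1$ it makes $V$ a symmetric single well, and with $N=2$ it fixes the shape of the well.

\textit{Proof of Eq.~(\ref{V})}: Write $P_N=W_N(\tr V(X))$ for $N\le3$, and take $\min V=0$. Call $u>0$ \textit{regular} if it is not a value of $V$ on the exceptional set. A bounded interval contains only finitely many values that are not regular. A regular value has an even number of preimages, at least two. They are locally $C^1$ functions of $u$, and the sign of $V'$ alternates among them.

(i) \textit{Preliminaries.} By Eq.~(\ref{OV}), $X_{11}$ is a mixture of variables $a+\sqrt{2b}\,G+\sum_k\lambda_k(E_k-1)$, with $G$ standard normal. Such a variable is unbounded unless $b$ and all $\lambda_k$ vanish, and that case has probability zero because $P_2$ is a density. Hence neither $W_2$ nor $W_3$ vanishes a.e.\ on a half-line $(S,\infty)$.

Let $N=1$ or $2$, and let $u_j=V(y_j)$ be distinct regular values. By normalization, $\int\chi_y(x)^2W_{N+1}(V(x)+\sum_ju_j)dx$ is locally integrable in the $u_j$ for every choice of the preimages $y_j$. The sum of $\chi_y(x)^2$ over these choices is at least a constant times $1+x^{2N}$. Thus Eq.~(\ref{loc}) holds, and the moments
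\begin{equation}
\begin{split}
I_l(u)&=\int x^l\,W_2(V(x)+u)\,dx,\\
J_l(S)&=\int x^l\,W_3(V(x)+S)\,dx
\end{split}
\end{equation}
with $l\le2$ are finite a.e. Moreover $I_0$, $J_0$ and $J_2$ are strictly positive.

Equation~(\ref{key}) with $N=2$ shows that the mixed derivative of $(y_2-y_1)W_2(u_1+u_2)$ in $u_1,u_2$ is locally integrable. Average it over $u_2$ against a narrow smooth bump, at fixed $S=u_1+u_2$. This gives $c_2W_2''+c_1W_2'\in L^1_{\rm loc}$, with smooth $c_1(S)$, $c_2(S)$ and $c_2\ne0$. Every $S>0$ is a sum of two distinct regular values. We may therefore take $W_2$ to be $C^1$ on $(0,\infty)$, with locally absolutely continuous derivative.

(ii) \textit{$V$ has a single well.} Equation~(\ref{key}) with $N=1$ reads
\begin{equation}\label{one}
W_1'(u)\,V'(y)=\pi\,[I_1(u)-yI_0(u)]
\end{equation}
for a.e.\ $u$ and every preimage $y$ of $u$. The right side is strictly decreasing in $y$. It cannot vanish at all the preimages, so $W_1'(u)\ne0$. It changes sign only once, so there are exactly two preimages. A local maximum of $V$ would produce an interval of values with at least four. Hence $V$ decreases to a unique minimum, which we place at $x=0$, and then increases.

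(iii) \textit{$V$ is even.} Let $y_-(u)<0<y_+(u)$ be the two preimages. The map $V$ carries $dx$ to $m(u)du$, where $m=y_+'-y_-'$. The conditional mean of a function $\theta(x)$ given $V(x)=u$ is
\begin{equation}
\bar\theta(u)=\frac{\theta(y_+)y_+'-\theta(y_-)y_-'}{m(u)} .
\end{equation}
Let $\mu(u)$ be the conditional mean of $x$. It tends to zero as $u\to0$. Eliminating $W_1'$ between the two equations (\ref{one}) gives $I_1=\mu I_0$, that is,
\begin{equation}\label{harm}
\int_0^\infty[\mu(v)-\mu(u)]\,W_2(u+v)\,m(v)\,dv=0 .
\end{equation}

Put $d\Gamma=W_2(u+v)m(u)m(v)\,du\,dv$ and
\begin{equation}
\mathcal E(g,h)=\int[g(u)-g(v)][h(u)-h(v)]\,d\Gamma .
\end{equation}
The normalization of $P_2$ is $\iint(x-y)^2p_2\,dx\,dy=2/\pi$. Jensen's inequality then gives $\mathcal E(\bar\theta,\bar\theta)\le(2/\pi)\,{\rm Lip}(\theta)^2$, and in particular $\mathcal E(\mu,\mu)<\infty$.

If $g$ is bounded with compact support in $(0,\infty)$, Eq.~(\ref{harm}) and the symmetry of $\Gamma$ give $\mathcal E(\mu,g)=0$. The integrals here converge absolutely, since $\iint|g(V(y))|\,|x-y|\,p_2\,dx\,dy$ is finite. For bounded $x$ this follows from the continuity of $W_2$, and for large $x$ from the normalization.

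Let $\Psi$ be bounded, zero on $[-\delta,\delta]$, and strictly increasing outside this interval. Take $g=\Psi(\mu)\,\bar\theta_R$, where $\theta_R(x)=\max(1-|x|/R,0)$. The equation $\mathcal E(\mu,g)=0$ and the Cauchy--Schwarz inequality give
\begin{equation}
\begin{split}
\int\bar\theta_R(u)&[\mu(u)-\mu(v)][\Psi(\mu(u))-\Psi(\mu(v))]\,d\Gamma\\
&\le\|\Psi\|_\infty\sqrt{\mathcal E(\mu,\mu)\,\mathcal E(\bar\theta_R,\bar\theta_R)}=O(1/R).
\end{split}
\end{equation}
The integrand is nonnegative, and $\bar\theta_R$ increases to $1$. Letting $R\to\infty$ and then $\delta\to0$, we find $\mu(u)=\mu(v)$ for a.e.\ pair with $W_2(u+v)>0$.

If $W_2>0$ on an interval $(S,S+\epsilon)$, this makes $\mu$ a.e.\ equal to a locally constant function, hence to a constant, on $(0,S)$. By (i), $S$ can be taken arbitrarily large. Therefore $\mu=0$ a.e. This says $(y_+^2)'=(y_-^2)'$, so $y_-=-y_+$ and $V$ is even.

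(iv) \textit{An addition formula.} Now $J_1=0$. In Eq.~(\ref{key}) with $N=2$, keep the part that is odd in $y_1$ and even in $y_2$:
\begin{equation}
V'(y_1)\,[W_2'+y_2V'(y_2)W_2'']=\pi^2y_1\,[y_2^2J_0-J_2].
\end{equation}
Here $W_2'$, $W_2''$ and $J_l$ are evaluated at $S=u+v$, with $u=V(y_2)$ and $v=V(y_1)$. Set $w(u)=y_+(u)^2$, $\phi=w'$ and $g=w/\phi$. Since $V'(y)=2y/\phi(V(y))$, the equation becomes
\begin{equation}\label{AB}
A+B\,g(u)=\phi(v)\,[w(u)-\kappa],
\end{equation}
where $A$, $B$ and $\kappa=J_2/J_0>0$ depend on $S$ only. For a.e.\ regular $S$ this holds for a.e.\ $u$, and so by continuity whenever $u$ and $v$ are regular.

Because $(\ln w)'=1/g$ and $w(0)=0$, there is a sequence $u\to0$ along which $g(u)\to0$. Hence $A=-\kappa\phi(S)$, and Eq.~(\ref{AB}) becomes
\begin{equation}\label{B}
B=\phi(u)\phi(v)+\kappa\,\frac{\phi(S)-\phi(v)}{g(u)} .
\end{equation}
Interchange $u$ and $v$ and subtract. The unknowns $B$ and $\kappa$ drop out, and with $h=1/\phi$ we obtain
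\begin{equation}\label{add}
h(u+v)\,[w(u)-w(v)]=g(u)-g(v).
\end{equation}
By continuity this holds whenever $u$, $v$ and $u+v$ are regular. It shows that $h$ extends continuously to $(0,\infty)$, after which it holds for all regular $u$ and $v$.

(v) \textit{Solution.} Using $g=wh$, rewrite Eq.~(\ref{add}) as
\begin{equation}\label{add2}
w(u)\,[h(u+v)-h(u)]=w(v)h(u+v)-g(v).
\end{equation}
Integration in $v$ against a smooth bump supported on regular values shows that $h$ is $C^1$ at regular points. If $h$ is constant, then $w$ is linear and $V\propto x^2$.

Suppose that $h$ is not constant. Divide Eq.~(\ref{add2}) by $v$ and let $v\to0$. The left side tends to $w(u)h'(u)$. Comparing two regular points $u$ with different values of $h$, we see that $w(v)/v$ has a finite limit $c\ge0$. Then $g(v)/v$ has a finite limit $\gamma\ge0$, and $wh'=ch-\gamma$. In terms of $\phi$ this is
\begin{equation}\label{ode}
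w\,\frac{d\phi}{dw}=\gamma\phi-c .
\end{equation}
The constant of integration, called $k$ below, is the same on all intervals of regular values, since $h$ is continuous.

If $c=0$, then $\phi=kw^\gamma$. Here $\gamma>0$ because $h$ is not constant, and $\gamma<1$ because $w(0)=0$. Thus $w\propto u^\nu$ with $\nu>1$. The right side of Eq.~(\ref{B}) tends to $\kappa\nu(\nu-1)\phi(S)/S$ as $u\to0$ and to $\kappa\nu\phi(S)/S$ as $u\to S$, which forces $\nu=2$. For $\nu=2$ its second term is independent of $u$, while its first is proportional to $u(S-u)$. This is a contradiction.

Hence $c>0$. Then $\ln w(v)/\ln v\to1$, and l'H\^opital's rule gives $\gamma=1$. Equation~(\ref{ode}) yields $w'=c+kw$, with $k>0$ because $w'$ is positive and not constant while $w$ is unbounded. Therefore $V(x)=k^{-1}\ln(1+kx^2/c)$, and Eq.~(\ref{V}) is established.

It remains to find all the ensembles that belong to the logarithmic potential. Here we use every size $N$.

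\textit{Proof of Eq.~(\ref{C})}: Write $P_N=e^{-NS}H_N(S)$ with $S=\ln\det(1+X^2)$. We first relate consecutive sizes by Hua's recursion \cite{Hua}; the underlying factorization of the determinant is also developed in \cite{Ner,BHNY}. Let the $n\times n$ matrix $X$ have corner $Y$, last diagonal entry $t$, and off-diagonal column $(1+Y^2)^{1/2}\zeta$. Put $\rho=|\zeta|^2$ and
\begin{equation}\label{t}
t=\zeta^\dagger Y\zeta+(1+\rho)\tau .
\end{equation}
The Schur complement formula for $\det(X-i)$ gives
\begin{equation}
\det(1+X^2)=\det(1+Y^2)\,(1+\rho)^2(1+\tau^2).
\end{equation}
After integration over the direction of $\zeta$, the volume element of the last column is proportional to $\det(1+Y^2)\rho^{n-2}(1+\rho)\,d\rho\,d\tau$. With $z=2\ln(1+\rho)$, consistency becomes
\begin{equation}\label{rec}
\begin{split}
H_{n-1}(S)={}&c_n\int_0^\infty dz\,k_n(z)\int\frac{d\tau}{(1+\tau^2)^n}\\
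&\times H_n\big(S+z+\ln(1+\tau^2)\big),
\end{split}
\end{equation}
where $c_n>0$ and $k_n(z)=e^{-nz/2}(1-e^{-z/2})^{n-2}$. This operation maps $e^{-sS}$ to a multiple of itself. The ensembles (\ref{HP}) and their mixtures are therefore consistent.

For the converse, fix $N$, take $L>N$, and iterate Eq.~(\ref{rec}) up to size $L^2$. Convolutions of nonnegative functions commute, so for a.e.\ $S>0$
\begin{equation}\label{conv}
H_N(S)=\int G_L(z-S)\,\omega_L(z)\,dz,
\end{equation}
where $\omega_L\ge0$ and $G_L=k_{L+1}*\cdots*k_{L^2}$. Each $k_n$ is log-concave, and hence so is $G_L$. Thus $\psi_L=(\ln G_L)'$ is nonincreasing. We set $\psi_L=+\infty$ on $(-\infty,0]$, where $G_L$ vanishes.

We claim that $\psi_L$ varies slowly wherever it is bounded. The Laplace transform of $k_n$ is a beta integral proportional to $\prod_{j=0}^{n-2}[s+(n+j)/2]^{-1}$. For bounded $s$ and large $L$, the density proportional to $e^{-sz}G_L(z)$ is therefore that of a sum of independent exponential variables, with variance
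\begin{equation}
\sum_{n=L+1}^{L^2}\sum_{j=0}^{n-2}\frac{1}{[s+(n+j)/2]^{2}}=2\ln L+o(1).
\end{equation}
The derivative of its mean with respect to $s$ is minus this variance. Its mode $z_L(s)$ solves $\psi_L(z)=s$, and the mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean \cite{JR}. For fixed $\epsilon>0$ it follows that
\begin{equation}
z_L(s)-z_L(s+\epsilon)\ge2\epsilon\ln L-O(\sqrt{\ln L})\to\infty,
\end{equation}
uniformly for bounded $s$. So if $\psi_L$ is truncated to any fixed bounded range, its oscillation over intervals of fixed length tends uniformly to zero. This is the claim.

Consider only points $S$ at which $H_N$ is finite and Eq.~(\ref{conv}) holds for every $L$, and fix one of them, $S_0$. Let $\eta_L$ be the image of the measure $G_L(z-S_0)\omega_L(z)dz$ under $z\mapsto s=\psi_L(z-S_0)$. Its mass is $H_N(S_0)$, so along a subsequence it converges vaguely to a finite measure $\eta$ on $\mathbb R$.

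Given another such point $S$, choose two more with $S'<S<S''$. Fix $R>1$ and split the integral in Eq.~(\ref{conv}) according to the value of $s$. Where $|s|\le R$, the claim gives, uniformly,
\begin{equation}
G_L(z-S)=G_L(z-S_0)\,e^{-s(S-S_0)+o(1)} .
\end{equation}
Where $s>R$, it gives $\psi_L\ge R-1$ between $z-S$ and $z-S'$ for large $L$. That part of the integral is then at most $e^{-(R-1)(S-S')}H_N(S')$. In the same way, the part with $s<-R$ is at most $e^{-(R-1)(S''-S)}H_N(S'')$. Let $L\to\infty$ along the subsequence, and then $R\to\infty$ with $\pm R$ avoiding the atoms of $\eta$. We obtain
\begin{equation}
H_N(S)=\int e^{-s(S-S_0)}\,\eta(ds).
\end{equation}

The function $\det(1+X^2)^{-N-s}$ is integrable only for $s>-\frac12$, so $\eta$ is carried by this half-line. Thus $P_N$ has the form (\ref{C}) with a probability measure $f_N$, which is unique by the uniqueness theorem for Laplace transforms. Since each $P^{(s)}_N$ is consistent, uniqueness gives $f_{N+1}=f_N$. Equation~(\ref{C}) follows.

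As a first example, consider a matrix model built from $\tr X,\dots,\tr X^4$, with arbitrary multi-trace terms and arbitrary $N$-dependent couplings. Applying Eq.~(\ref{G}) with $N=5$, we see that it can be consistent only if the cubic and quartic traces drop out. Similarly, Eq.~(\ref{V}) shows that no choice of the functions $W_N$ makes $W_N(\tr V(X))$ consistent for $V=|x|^p$ with $p\ne2$. The same holds for $V=\ln^2(1+|x|)$, a soft potential of the kind used to model critical level statistics \cite{MCIN}.

The spread function acts quite differently in the two families. In Eq.~(\ref{G}) it shifts and rescales the whole spectrum, and so changes the level density \cite{MK}. For Eq.~(\ref{C}), the Cayley transform turns $P_N^{(s)}$ into the circular ensemble with the $N$-independent weight $|1+e^{i\theta}|^{2s}$. For a weight with integrable logarithm, on an arc where it is positive and continuous, the level density is asymptotic to $N/2\pi$ and the kernel scales to the sine kernel \cite{MNT,LL}. The levels near any fixed $x$, unfolded with the density
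\begin{equation}
\sigma_N(x)=\frac{N}{\pi(1+x^2)},
\end{equation}
therefore converge in law to the sine process for every $s$. By bounded convergence the same is true for every $f$.

The levels of order $N$ do depend on $f$. For fixed $s$, the points $x_i/N$ converge away from the origin to a determinantal process whose kernel is built from the Bessel functions $J_{s\pm1/2}(1/|x|)$ \cite{BO}, and whose density decays as $|x|^{-2-2s}$. For Eq.~(\ref{C}) the limit is the mixture of these processes over $f$. Universal bulk statistics together with non-universal largest eigenvalues, as seen in financial correlation matrices \cite{fin}, was one of the motivations of \cite{MK}.

The restrictions in our results cannot simply be dropped. If the potential may depend on $N$, the Hua--Pickrell ensembles with complex $s$ \cite{Ner,BO} are further consistent single-trace ensembles. New ensembles also appear when the logarithmic trace is combined with power traces. For the infinite Cauchy matrix with $s>\frac12$, Eq.~(\ref{t}) and two beta integrals give the mean of $X_{mm}^2$ conditional on the $N\times N$ corner $Y$:
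\begin{equation}
\langle X_{mm}^2\,|\,Y\rangle=\frac{2(N+s)+\tr Y^2+(\tr Y)^2}{(N+2s)(N+2s-1)} .
\end{equation}
By invariance this holds for all $m>N$, so the right side is a positive martingale in $N$. Hence
\begin{equation}
P_N(X)\propto\frac{2(N+s)+\tr X^2+(\tr X)^2}{\det(1+X^2)^{N+s}}
\end{equation}
is consistent. We have not classified such mixed cases. Nor do we know whether $\tr X^N$ may be added to the traces allowed in the hypothesis of Eq.~(\ref{G}); adding $\tr X^{N+1}$ as well would make the hypothesis empty.

In summary, the dependence on $\tr X^2$ assumed by Muttalib and Klauder is largely forced by consistency. A consistent unitary ensemble whose densities at two consecutive sizes $N\ge3$ and $N+1$ involve only the first $N-1$ power traces is one of their Gaussian mixtures, up to a random center. Among admissible potentials that do not depend on $N$, the only alternative to $x^2$, up to affine changes, is $\ln(1+x^2)$. It carries a second exactly solvable family, in which the spread function is a distribution over the tail exponent.

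\end{document}
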